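# Learnability and minimax rates for multilabel classification with hidden Markov predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study multilabel classification when the predictors follow a Gaussian hidden Markov model and each latent state has its own decision rule. The existing consistency theorem for this model requires vanishing switching probabilities, separated states, and smooth decision functions. We replace these requirements by a necessary and sufficient condition: a universally consistent classifier exists if and only if the transition matrix $P$ satisfies $P\,\mathrm{diag}(c)\,P\ne0$ for every vector $c\neq0$. The condition holds for every invertible matrix and for some singular ones. Whenever it holds, a random forest with signed sample weights is universally consistent. For positive transition matrices satisfying the condition, we also determine the minimax excess risk, up to constants, under Hölder smoothness $\beta$ and margin exponent $\alpha\le1/\min(\beta,1)$. Its polynomial order in dimension $p$ is $T^{-\beta(1+\alpha)/((2+\alpha\gamma)\beta+p)}$, where $\gamma\in[1,2)$ is an explicit function of the covariance matrices. For $\alpha>0$, hiding the states costs a power of the sample size $T$ exactly when these matrices are not all equal.**

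***Index Terms*—Hidden Markov models, margin condition, minimax risk, random forests, universal consistency.**

## I. Introduction

SEQUENTIAL data such as video often pass through unobserved regimes, and the meaning of a feature can change from one regime to the next. A classifier for such data needs a decision rule for each regime, although the training sample does not say which regime produced each observation. Che, Zhu, and Shen [1] formulate this problem with a Gaussian hidden Markov model and the weighted multilabel loss of [2]. Their algorithm decodes the latent states and trains a forest on each decoded subsample. Their Theorem 1 asserts consistency when the states are sufficiently separated, the Bayes decision functions are Lipschitz, and the probability of switching states tends to zero. The last requirement excludes every fixed positive transition matrix, including the one in their simulations. No convergence rate is given.

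Two other lines of work bear on the problem. Nonparametric hidden Markov models with an invertible transition matrix are identifiable [3], [4], and their emission densities can be estimated at minimax or nearly minimax rates [5]–[7]. These results suggest plug-in classifiers, but they exclude singular matrices and do not determine the classification risk under a margin condition. Tensor rank criteria for finite output alphabets are studied in [8], and recovery of the latent path itself in [9], [10]. For independent observations without latent states, [11] establishes fast classification rates. For unbounded predictors and Lipschitz regression functions, [12] uses a location-dependent bandwidth to obtain the exponent $(1+\alpha)/(2+\alpha+p)$ under a tail condition. Two questions remain. First, for which chains can the Bayes rule be learned at all? Second, how much accuracy is lost because the states are hidden?

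This article answers both. Theorem 1 characterizes the chains that admit a universally consistent classifier, with no smoothness or minimum separation. Theorem 2 gives the exact order of the minimax risk. If $\varphi_s$ is the predictor density in state $s$, the effective density of training data for that state turns out to be $\varphi_s^2/\sum_r\varphi_r$. Under a margin condition the risk is governed by the tails of this function, and the exponent therefore depends on the covariance matrices. To our knowledge, both the characterization and this rate are new.

Our classifiers weight each observation by a signed function of its two neighbors. The construction draws on the use of three consecutive observations in [13], [14], on fitting the marginal mixture before the transitions [15], and on signed weights for mixtures with varying concentrations [16]. The local polynomial analysis follows [11], the variable bandwidth follows [12], and the random trees are of the type analyzed in [17].

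Section II describes the classifiers, and Section III states the results. Section IV works out examples, and Section V discusses limitations. All proofs are in the Appendix.

## II. Methodology

We observe $(X_t,Y_t)\in\mathbb R^p\times\{\pm1\}^K$; $t=1,\dots,T$. Unless stated otherwise, the latent sequence $Z_t\in\{1,\dots,S\}$ is a stationary irreducible Markov chain with transition matrix $P=(p_{ab})$ and stationary law $\pi$. Given this sequence, the pairs $(X_t,Y_t)$ are independent with laws $\mathbb P_{Z_t}$. Under $\mathbb P_s$, whose expectation is $\mathbb E_s$, the predictor has the $N(\mu_s,\Omega_s^{-1})$ density $\varphi_s$. The conditional distribution of $Y$ given $(X,Z)$, called the *label law*, is arbitrary. Write
$$\theta_s=(\mu_s,\Omega_s),\qquad \varphi=\sum_{s}\varphi_s,\qquad \varphi(A)=\int_A\varphi,\qquad w_s=\varphi_s^2/\varphi .$$

A classifier is a family $f$ of functions $f_{s,k}:\mathbb R^p\to\{\pm1\}$. As in [1], its generalization error is
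$$\mathrm{Err}(f)=\sum_{k,s}\pi_s\,\mathbb E_s\big[|\delta_k(Y)|\,\mathbb I(\delta_k(Y)f_{s,k}(X)<0)\big],\tag{1}$$
where $\delta_k(y)=\sum_{j:y^j=1}\omega_{+jk}-\sum_{j:y^j=-1}\omega_{-jk}$ and $\omega_{\pm jk}\ge0$. We assume $\sum_j\omega_{+jk}=\sum_j\omega_{-jk}=1$, which holds for the Hamming loss and for the weights used in [1]. Our upper bounds need only $|\delta_k|\le1$, so they extend to any bounded weights by scaling. We set $\mathrm{Sign}(0)=-1$.

### A. Multilabel classification with signed state weights

Let $\Phi$ map $\mathbb R^p$ into the reproducing kernel Hilbert space with $\langle\Phi(x),\Phi(x')\rangle=e^{-|x-x'|^2/2}$. For $\theta=(\mu,\Omega)$, let $e(\theta)$ be the mean of $\Phi(X)$ under $N(\mu,\Omega^{-1})$. Sums over $t$ run from $2$ to $T-1$, and $n=T-2$.

We first fit the marginal mixture. Let $(\hat\lambda,\hat\theta)$ be a measurable minimizer of
$$\Big\|\frac1n\sum_t\Phi(X_t)-\sum_s\lambda'_se(\theta'_s)\Big\|\tag{2}$$
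over probability vectors $\lambda'$ and parameters $\theta'_s$ in a compact set $\Theta$. Let $\hat H$ be the Gram matrix of $e(\hat\theta_1),\dots,e(\hat\theta_S)$, and put
$$\hat J(x)=\hat H^+\big(\langle\Phi(x),e(\hat\theta_s)\rangle\big)_{s\le S},$$
where $+$ denotes the Moore–Penrose inverse. At the true parameters, the conditional mean of $\hat J(X_t)$ given $Z_t$ is the indicator vector of $Z_t$. Define
$$V_t=\hat J(X_{t-1})\otimes\hat J(X_{t+1}),\qquad \hat N=\frac1n\sum_tV_t\hat J(X_t)^\top,\qquad W_t=\hat N^+V_t\in\mathbb R^S.\tag{3}$$
We estimate $\mathbb E_sg$ by $\hat{\mathbb E}_sg=n^{-1}\sum_tW_{t,s}\,g(X_t,Y_t)$, and use this estimate in two classifiers.

The *reweighted forest* takes random partitions $\Pi_1,\dots,\Pi_B$ of $\mathbb R^p$. With $\Pi_i(x)$ denoting the cell that contains $x$, it outputs
$$\hat f_{s,k}(x)=\mathrm{Sign}\Big(\sum_{i=1}^B\mathrm{Sign}\,\hat{\mathbb E}_s\big[\delta_k(Y)\,\mathbb I(X\in\Pi_i(x))\big]\Big).\tag{4}$$

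The *reweighted local polynomial rule* takes a smoothness index $\beta>0$. Let $v(z)$ list the monomials in $z\in\mathbb R^p$ of degree at most $m=\lceil\beta\rceil-1$, starting with $1$. Put $v_{x,h}=v((X-x)/h)\,\mathbb I(|X-x|_\infty\le h)$. Compute $\hat w_s$ from $\hat\theta$, and let $h$ be the largest integer power of $2$ not exceeding $(T\hat w_s(x))^{-1/(2\beta+p)}$. The rule is $\hat f_{s,k}=\mathrm{Sign}(\hat\eta_{s,k})$, where
$$\hat\eta_{s,k}(x)=v(0)^\top\big(\hat{\mathbb E}_s[v_{x,h}v_{x,h}^\top]\big)^+\,\hat{\mathbb E}_s[v_{x,h}\delta_k(Y)].\tag{5}$$

### B. Computation

All inner products above are explicit:
$$\langle\Phi(x),e(\theta)\rangle=\det(I+\Omega^{-1})^{-1/2}\exp\{-\tfrac12(x-\mu)^\top(I+\Omega^{-1})^{-1}(x-\mu)\}.$$
Replacing $x$ by $\mu'$ and $\Omega^{-1}$ by $\Omega^{-1}+\Omega'^{-1}$ gives $\langle e(\theta'),e(\theta)\rangle$. The only nonconvex step is (2), whose dimension depends on neither $T$ nor $K$. The weights then take time linear in $T$ and are shared by all labels.

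**Algorithm 1**

*Step 1:* Fit the Gaussian components by minimizing (2).

*Step 2:* Compute the weights (3).

*Step 3:* Evaluate (4) or (5) separately for each state and label.

## III. Statistical learning theory

State names are arbitrary, so we number the fitted components to minimize $\sum_s|\hat\theta_s-\theta_s|$ when evaluating (1). Put $\eta_{s,k}(x)=\mathbb E_s(\delta_k(Y)\mid X=x)$. We begin with the standard form of the excess risk.

**Lemma 1:** (Bayes rule) The classifier $f^\star_{s,k}=\mathrm{Sign}(\eta_{s,k})$ minimizes (1), and
$$\mathcal E(f):=\mathrm{Err}(f)-\mathrm{Err}(f^\star)=\sum_{k,s}\pi_s\int|\eta_{s,k}|\,\mathbb I(f_{s,k}\ne f^\star_{s,k})\,\varphi_s .\tag{6}$$

A sequence of classifiers is *universally consistent* if $\mathbb E\,\mathcal E(\hat f)\to0$ as $T\to\infty$ for every fixed label law.

**Assumption 1:** (Model) The integers $S,p$ and the parameters $\theta_1,\dots,\theta_S$ are fixed. The $\theta_s$ are distinct and belong to a known compact set $\Theta$ of pairs $(\mu,\Omega)$ with $\Omega\succ0$.

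The Gaussian components may be arbitrarily close to one another.

**Assumption 2:** (Trees) The partitions are identically distributed, are independent of the states and observations, and have at most $M$ cells. As $T\to\infty$, $M/T\to0$ and $\mathrm{diam}\,\Pi_1(x)\to0$ in probability for every $x$.

For example, map $\mathbb R^p$ onto $(0,1)^p$ by a coordinatewise homeomorphism, and split at midpoints to depth $\lfloor\log_2M\rfloor$, choosing coordinate $r$ with probability $p_r$. Assumption 2 holds if $M/T\to0$ and $p_r\log M\to\infty$ for every $r$.

**Theorem 1:** (Learnability) Under Assumption 1, the following are equivalent.

(a) For $c\in\mathbb R^S$,
$$P\,\mathrm{diag}(c)\,P=0\quad\Longrightarrow\quad c=0.\tag{7}$$

(b) Every reweighted forest satisfying Assumption 2 is universally consistent.

(c) Some sequence of classifiers, possibly using the true $P$ and $\theta_1,\dots,\theta_S$, is universally consistent.

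Condition (7) says that the $S$ conditional laws of $(Z_{t-1},Z_{t+1})$ given $Z_t$ are linearly independent. Its sufficiency follows from a bound that does not use the Markov property. Define the $S^2\times S$ matrix
$$N_{(a,b),s}=\frac1n\#\{t:Z_{t-1}=a,\ Z_t=s,\ Z_{t+1}=b\},\tag{8}$$
and let $\sigma_{\min}(N)$ be its smallest singular value. Let $\eta^\Pi_{s,k}$ be the $\mathbb P_s$-average of $\eta_{s,k}$ on each cell of $\Pi_1$.

**Proposition 1:** (Arbitrary latent sequences) Let Assumptions 1 and 2 hold, and fix $\kappa>0$. Let $(Z_1,\dots,Z_T)$ have any law, and let $\pi$ in (1) be any probability vector. For large $T$ there is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le\mathbb P(\sigma_{\min}(N)<\kappa)+C/T$ such that the forest (4) satisfies
$$\mathbb E[\mathcal E(\hat f)\mathbb I_{\mathcal A}]\le CK\sqrt{M/T}+2\sum_{k,s}\pi_s\,\mathbb E\int|\eta_{s,k}-\eta^\Pi_{s,k}|\varphi_s .\tag{9}$$
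The constant depends only on $\kappa$, $\Theta$, and $\theta_1,\dots,\theta_S$.

This also covers the slowly switching regime of [1], provided that no state becomes negligible. Suppose there are $o_{\mathbb P}(T)$ switches and the occupation counts satisfy $T/n_s=O_{\mathbb P}(1)$. Then $N$ is within $o_{\mathbb P}(1)$ of a matrix with singular values $n_s/T$. Letting $T\to\infty$ and then $\kappa\to0$ gives universal consistency.

The next result explains why we allow negative weights. It applies in particular to Viterbi assignments and posterior state probabilities computed from the predictors.

**Proposition 2:** (Nonnegative weights) Let $S\ge2$ and let all entries of $P$ be positive. There are a label law with constant Bayes rules and a number $\epsilon_0>0$ with the following property. If the $W_{t,s}$ in (4) are replaced by any nonnegative functions of $X_1,\dots,X_T$, and the partitions are independent of the data, then $\mathbb E\,\mathcal E(\hat f)\ge K\epsilon_0$ for every $T\ge3$.

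We now turn to rates.

**Assumption 3:** (Smoothness and margin) For all $s,k$, the partial derivatives of $\eta_{s,k}$ of order at most $m$ are bounded by $D$, and those of order $m$ are $(\beta-m)$-Hölder with constant $D$. Moreover,
$$\mathbb P_s(0<|\eta_{s,k}(X)|\le t)\le C_0t^\alpha\quad\text{for all }t>0.$$

Fix $\beta,D,C_0>0$ and $\alpha\ge0$, and let $\mathcal F$ be the class of label laws satisfying Assumption 3. The minimax risk is $R_T=\inf_{\hat f}\sup_{\mathcal F}\mathbb E\,\mathcal E(\hat f)$, where $\hat f$ may use the true $P$ and Gaussian parameters. Put
$$\nu=\frac{\beta}{2\beta+p},\qquad G_s(u)=\mathbb P_s(w_s(X)\le u),$$
$$\rho_s=\max\{\rho\in(0,1]:G_s(T^{-1}\rho^{-1/\nu})\ge\rho^\alpha\}.\tag{10}$$

**Theorem 2:** (Minimax risk) Let Assumption 1 hold, and let $P$ have positive entries and satisfy (7). For large $T$, the rule (5) satisfies
$$\sup_{\mathcal F}\mathbb E\,\mathcal E(\hat f)\le CK\max_s\rho_s^{1+\alpha}.$$
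If $\alpha\min(\beta,1)\le1$ and $C_0$ is sufficiently large, then
$$R_T\asymp K\max_s\rho_s^{1+\alpha}.\tag{11}$$
The constants, including the required size of $C_0$, depend on neither $T$ nor $K$.

The rule (5) thus attains the minimax order without knowing $P$, the Gaussian parameters, or $\alpha$. The range of $\alpha$ in (11) contains every case in which $\eta_{s,k}$ can take both signs. Indeed, each segment joining a positive to a negative region contains a length at least of order $t^{1/\min(\beta,1)}$ on which $0<|\eta_{s,k}|\le t$. Integrating over parallel segments forces $\alpha\min(\beta,1)\le1$.

To make (11) explicit, define
$$\gamma=2-\min_{r,s}\lambda_{\min}(\Omega_s^{-1}\Omega_r),\qquad \nu_\gamma=\frac{\beta}{(2+\alpha\gamma)\beta+p}.$$
Then $1\le\gamma<2$, and $\gamma=1$ exactly when all the $\Omega_s$ coincide.

**Corollary 1:** Under the conditions of (11), $R_T\asymp KT^{-\nu}$ if $\alpha=0$. If $\alpha>0$, the following hold.

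(i) In general, $R_T=KT^{-(1+\alpha)\nu_\gamma}e^{O(\sqrt{\log T})}$.

(ii) If $S=1$, then $R_T\asymp K\{(\log T)^{p/2-1}/T\}^{(1+\alpha)\nu_1}$.

(iii) If $S\ge2$, all $\Omega_s$ equal $\Omega$, and $d=\max_{r,s}|\Omega^{1/2}(\mu_r-\mu_s)|$, then
$$R_T=K\big\{T^{-1}\exp\big(d\sqrt{2\alpha\nu_1\log T}\big)\big\}^{(1+\alpha)\nu_1}(\log T)^{O(1)}.$$

Case (ii) is the benchmark for observed states, since each state then supplies an independent sample of size proportional to $T$. For $\alpha>0$, hiding the states costs a power of $T$ if the covariances differ, and a factor $\exp\{\Theta(\sqrt{\log T})\}$ if they agree.

## IV. Examples

### A. Singular transition matrices

Take distinct $v_1,\dots,v_S\in(-1,1)$ with sum zero, where $S\ge2$, and let $p_{ab}=(1+v_av_b)/S$. This matrix has rank two, positive entries, and distinct rows. With $m_j=\sum_sc_sv_s^j$,
$$S^2(P\,\mathrm{diag}(c)P)_{ab}=m_0+(v_a+v_b)m_1+v_av_bm_2 .$$
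This vanishes for all $a,b$ exactly when $m_0=m_1=m_2=0$. By the Vandermonde determinant, (7) holds exactly when $S\le3$. For $S=3$ the forest is universally consistent although $P$ is singular. For $S=4$ no classifier is, although the chain is dependent and its parameters may be known.

### B. Unequal covariances

Let $p=\alpha=\beta=1$, with states $N(0,1)$ and $N(0,\sigma^2)$, $\sigma>1$, and any positive invertible $P$. The minimax exponent is $2/(5-\sigma^{-2})$, against $1/2$ with observed states. It decreases as $\sigma$ grows, because observations from the wide state increasingly outnumber those in the tails of the narrow one.

The transition matrix simulated in [1] is positive with determinant $0.04$, so both theorems apply to it. The precision matrices there are in the proportions $3:2:3$, which gives $\gamma=4/3$.

## V. Discussion

Learning the state-specific Bayes rules does not require accurate recovery of the latent path. The transition matrix decides whether learning is possible, through (7). For positive matrices satisfying (7), the transition probabilities affect only the constants in the minimax risk, while the Gaussian components affect its order.

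The results have some limits. The number of states is known, the optimal rule uses $\beta$, and the constants are not uniform as components merge or as $P$ approaches a matrix violating (7). As in [1], the theory concerns a global minimizer of a nonconvex criterion, and the error (1) evaluates each rule in its own state. Adaptation to $\beta$ and exact rates under vanishing switching probabilities are not treated here.

## Appendix

The letter $C$ denotes positive constants that do not depend on $T$, $K$, or the particular label law. We take $T$ large where needed, and write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. All lower bounds use labels $Y=\xi\cdot(1,\dots,1)$ with $\xi\in\{\pm1\}$. Then $\delta_k(Y)=\xi$, and $\eta_{s,k}=\eta_s:=\mathbb E_s(\xi\mid X)$ for every $k$.

*Proof of Lemma 1:* The loss of predicting $-1$ minus that of predicting $+1$ is $\delta_k(Y)$. Conditioning on $(X,Z)$ gives (6). ∎

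### A. Accuracy of the weights

Write $e_s=e(\theta_s)$. The next lemma is a first-order identifiability bound of the kind developed in [18].

**Lemma 2:** The vectors $e_s$ are linearly independent. For each $\kappa>0$ there is $C$ such that, for all probability vectors $\lambda,\lambda'$ with $\min_s\lambda_s\ge\kappa$ and all $\theta'\in\Theta^S$,
$$\min_{\text{permutations }\varsigma}\sum_s|\theta'_{\varsigma(s)}-\theta_s|\le C\Big\|\sum_s\lambda'_se(\theta'_s)-\sum_s\lambda_se_s\Big\|.$$

*Proof:* We use two facts. First, $\int\Phi(x)g(x)\,dx=0$ implies $g=0$ for integrable $g$, because the Gaussian kernel has a positive Fourier transform.

Second, distinct Gaussian densities are linearly independent over the polynomials. To see this, restrict a putative relation to a generic line $x=tv$. The nonzero polynomial coefficients remain nonzero, and the pairs $(v^\top\Omega v,v^\top\Omega\mu)$ are distinct. One term then dominates all others as $t\to\infty$, which is impossible. The two facts give the first claim.

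If the inequality fails, there is a sequence along which the ratio of the norm to the left side tends to zero. Pass to a subsequence on which $\lambda,\lambda',\theta'$ converge. The two limiting mixtures coincide. After renumbering, therefore, $\theta'_s\to\theta_s$ and $\lambda'_s,\lambda_s\to\lambda_s^0\ge\kappa$.

Divide the difference of the mixtures by $\sum_s(|\lambda'_s-\lambda_s|+|\theta'_s-\theta_s|)$ and pass to a further subsequence. The Gaussian density is continuously differentiable in its parameter as a map into $L^1$, so
$$\sum_s(a_s+\lambda^0_s\,\partial_{b_s}\log\varphi_s)\varphi_s=0$$
for some $(a,b)\ne0$. Here $\partial_{b_s}$ is the derivative in the parameter direction $b_s$. Each bracket is a polynomial in $x$, and hence vanishes. Its quadratic and linear terms force $b_s=0$, and then $a_s=0$. This is a contradiction. ∎

**Lemma 3:** Let the latent sequence have any law, and fix $\kappa>0$. There is an event $\mathcal A$ on which $\max_s|\hat\theta_s-\theta_s|\le CT^{-1/4}$ and for which the following hold for every $q\ge2$, with constants depending on $q$. First,
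$$\mathbb P(\mathcal A^c)\le\mathbb P(\sigma_{\min}(N)<\kappa)+CT^{-q/4}.$$
Second, for every nonrandom set $A$ and function $g$ with $|g(x,y)|\le\mathbb I(x\in A)$,
$$\big\|(\hat{\mathbb E}_sg-\mathbb E_sg)\mathbb I_{\mathcal A}\big\|_q\le C\big(\sqrt{\varphi(A)/T}+1/T\big).\tag{12}$$

*Proof:* With $\Phi_t=\Phi(X_t)$, put
$$U_1=\frac1n\sum_t\Phi_t,\quad U_3=\frac1n\sum_t\Phi_{t-1}\otimes\Phi_{t+1}\otimes\Phi_t,\quad U_g=\frac1n\sum_tg(X_t,Y_t)\,\Phi_{t-1}\otimes\Phi_{t+1}.$$
Let $\lambda_s=\sum_{a,b}N_{(a,b),s}$. The conditional means given the latent sequence are
$$\bar U_1=\sum_s\lambda_se_s,\quad\bar U_3=\sum_{a,b,s}N_{(a,b),s}\,e_a\otimes e_b\otimes e_s,\quad\bar U_g=\sum_{a,b,s}N_{(a,b),s}(\mathbb E_sg)\,e_a\otimes e_b.$$
Set $\Delta=\|U_1-\bar U_1\|+\|U_3-\bar U_3\|$ and $\Delta_g=\|U_g-\bar U_g\|$.

Rosenthal's inequality in Hilbert space [19] states that independent centered vectors $\zeta_i$ with $\|\zeta_i\|\le2$ satisfy
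$$\Big(\mathbb E\Big\|\sum_i\zeta_i\Big\|^q\Big)^{1/q}\le C_q\Big\{\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^{1/2}+1\Big\}.$$
Given the latent sequence, the summands above are independent within each residue class of $t$ modulo $3$. Since $\|\Phi_t\|=1$, it follows that
$$\|\Delta\|_q\le CT^{-1/2},\qquad\|\Delta_g\|_q\le C\big(\sqrt{\varphi(A)/T}+1/T\big).\tag{13}$$
Let $\mathcal A=\{\sigma_{\min}(N)\ge\kappa,\ \Delta\le T^{-1/4}\}$. Markov's inequality gives the probability bound.

We now work on $\mathcal A$. The sum $\lambda_s$ of a column of $N$ is at least its Euclidean norm, so $\lambda_s\ge\kappa$. By (2), $\|\sum_s\hat\lambda_se(\hat\theta_s)-\bar U_1\|\le2\Delta$. Lemma 2 then gives $|\hat\theta_s-\theta_s|\le C\Delta$.

Let $(e_a^*)$ and $(\hat e_a^*)$ be the dual bases of $(e_a)$ and $(e(\hat\theta_a))$ in their respective spans. Then $\|\hat e^*_a-e^*_a\|\le C\Delta$ and $\hat J_a(x)=\langle\hat e_a^*,\Phi(x)\rangle$. Hence
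$$\hat N_{(a,b),s}=\langle\hat e^*_a\otimes\hat e^*_b\otimes\hat e^*_s,U_3\rangle=N_{(a,b),s}+O(\Delta).$$
Because $\sigma_{\min}(N)\ge\kappa$, also $\hat N^+=N^++O(\Delta)$.

Define $\Psi_s=\sum_{a,b}N^+_{s,(a,b)}e_a^*\otimes e_b^*$, and define $\hat\Psi_s$ likewise with hats. Then $\|\hat\Psi_s\|\le C$ and $\|\hat\Psi_s-\Psi_s\|\le C\Delta$. By construction $\hat{\mathbb E}_sg=\langle\hat\Psi_s,U_g\rangle$, while $N^+N=I$ gives $\mathbb E_sg=\langle\Psi_s,\bar U_g\rangle$. Thus
$$|\hat{\mathbb E}_sg-\mathbb E_sg|\le C\Delta_g+C\Delta\|\bar U_g\|.$$
Finally $\|\bar U_g\|\le\varphi(A)\le\sqrt{S\varphi(A)}$, so (13) implies (12). ∎

### B. Consistency

*Proof of Proposition 1:* Take $\mathcal A$ from Lemma 3, with $q=4$. On a cell $A$ of positive measure, a tree outputs the sign of
$$\tilde\eta=\hat{\mathbb E}_s[\delta_k\mathbb I_A]/\mathbb P_s(X\in A).$$
A wrong sign implies $|\eta_{s,k}|\le|\eta_{s,k}-\tilde\eta|$. The $(s,k)$ integral in (6) for the first tree is therefore at most
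$$\int|\eta_{s,k}-\eta^\Pi_{s,k}|\varphi_s+\sum_{A\in\Pi_1}\big|(\hat{\mathbb E}_s-\mathbb E_s)[\delta_k\mathbb I_A]\big|.$$
Condition on the partition. By (12) and the Cauchy–Schwarz inequality, the last sum has expectation at most $C(\sqrt{SM/T}+M/T)$ on $\mathcal A$. When the vote is wrong, at least half of the trees are wrong. So the excess risk of the forest is at most twice the average excess risk of its trees, which gives (9). ∎

*Proof of Theorem 1:* Suppose (a) holds. By the ergodic theorem, $N$ converges almost surely to the matrix $N_\infty$ with entries $\pi_ap_{as}p_{sb}$. Since
$$(N_\infty c)_{(a,b)}=\pi_a(P\,\mathrm{diag}(c)P)_{ab},$$
this matrix has full column rank. With $\kappa=\sigma_{\min}(N_\infty)/2$ we obtain $\mathbb P(\mathcal A^c)\to0$.

The approximation term in (9) tends to zero for bounded continuous functions, because the cells shrink. It does so for every $\eta_{s,k}$, because such functions are dense in $L^1(\varphi_s)$ and cell averaging is a contraction. As $\mathcal E\le K$, statement (b) follows. Clearly (b) implies (c).

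Suppose (a) fails. Choose $c$ with $P\,\mathrm{diag}(c)P=0$ and $\max_s|c_s|=1$. Put $\varphi_{\min}=\min_s\varphi_s$, and consider the two label laws $\eta_s^\pm=\pm c_s\varphi_{\min}/\varphi_s$. Since $\pi^\top P=\pi^\top$ and $P\mathbf1=\mathbf1$, the density of the data is
$$\pi^\top PD_1^\pm PD_2^\pm\cdots PD_T^\pm P\mathbf 1,\qquad D_t^\pm=\tfrac12\big\{\mathrm{diag}(\varphi_s(x_t))\pm\xi_t\varphi_{\min}(x_t)\,\mathrm{diag}(c)\big\}.$$
In the expansion of this product, every term containing $\mathrm{diag}(c)$ vanishes. The data therefore have the same distribution under both laws. By (6), the two excess risks of any classifier sum to $K\sum_s\pi_s|c_s|\int\varphi_{\min}>0$. Hence (c) fails. ∎

For the remaining lower bounds, let $p_-=\min_{a,b}p_{ab}>0$. Given all predictors and all states other than $Z_t$, the probability of $Z_t=s$ is proportional to $\varphi_s(X_t)$ times a number in $[p_-^2,1]$. This includes $t=1$, because $\pi_s\ge p_-$. Consequently
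$$p_-^2\frac{\varphi_s(X_t)}{\varphi(X_t)}\le\mathbb P\big(Z_t=s\mid X_{1:T},(Z_i)_{i\ne t}\big)\le p_-^{-2}\frac{\varphi_s(X_t)}{\varphi(X_t)}.\tag{14}$$
Conditioning also on $(Y_i)_{i\ne t}$ does not change this probability.

*Proof of Proposition 2:* Take $\eta_1=p_-^2(1-\varphi_1/\varphi)>0$ and $\eta_s=-1$ for $s\ne1$. Summing the lower bound in (14) over $s\ne1$ and averaging gives
$$\mathbb P(\xi_t=1\mid X_{1:T},\xi_1,\dots,\xi_{t-1})\le\frac{1+\eta_1(X_t)}2\,\{1-\eta_1(X_t)\}\le\frac12 .$$
Given the predictors and partitions, we can thus couple the labels with independent fair signs $\xi'_t\ge\xi_t$. With nonnegative weights, the output $\hat f_{1,k}(x)$ is nondecreasing in the labels. It cannot equal $+1$ at both $\xi'$ and $-\xi'$. Hence $\mathbb P(\hat f_{1,k}(x)=1)\le1/2$ for every $x$, and (6) gives the claim with $\epsilon_0=\frac12\pi_1\int\eta_1\varphi_1$. ∎

### C. Tails of the effective density

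Put $\gamma_s=2-\min_r\lambda_{\min}(\Omega_s^{-1}\Omega_r)\in[1,2)$.

**Lemma 4:** The function $G_s$ is continuous, and for $0<u\le u'\le\max w_s$,
$$C^{-1}(u/u')^2\le G_s(u)/G_s(u')\le C(u/u')^{1/2}.\tag{15}$$
The left inequality holds for all $u'\ge u$. As $L\to\infty$,
$$\log G_s(e^{-L})=-L/\gamma_s+O(\sqrt L).\tag{16}$$

*Proof:* The function $w_s$ is analytic and nonconstant, so its level sets are null and $G_s$ is continuous. Use the coordinate $z=\Omega_s^{1/2}(x-\mu_s)$, which is standard normal under $\mathbb P_s$. Write
$$\ell=-\log w_s=\log\sum_re^{\ell_r},\qquad\ell_r=\log\varphi_r-2\log\varphi_s.$$
Uniformly in unit vectors $v$, for $t\ge0$,
$$\ell_r(tv)=\tfrac12g_r(v)t^2+O(1+t),\qquad\partial_t\ell_r(tv)=g_r(v)t+O(1),$$
where $g_r(v)=2-v^\top\Omega_s^{-1/2}\Omega_r\Omega_s^{-1/2}v\le\gamma_s$ and $g_s(v)=1$.

The derivative $\partial_t\ell$ is an average of the $\partial_t\ell_r$ with weights $e^{\ell_r-\ell}$. An index with $g_r(v)\le3/4$ has weight at most $e^{\ell_r-\ell_s}\le e^{-t^2/8+C(1+t)}$. Hence, uniformly in $v$ as $t\to\infty$,
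$$(3/4-o(1))t\le\partial_t\ell(tv)\le(\gamma_s+o(1))t .$$

For large $L$, the set $\{\ell\ge L\}$ therefore meets each ray in a half-line $[t_v(L),\infty)$, with $t_v(L)\to\infty$ uniformly. The radial tail $F(t)=\mathbb P_s(|z|\ge t)$ satisfies $-(\log F)'(t)=(1+o(1))t$. Since $\gamma_s<2$, there is $L_0$ such that
$$\frac12\le-\frac{d}{dL}\log F(t_v(L))\le2\qquad\text{for all }v\text{ and }L\ge L_0.$$
Integrate in $L$, exponentiate, and average over $v$. This proves (15) for $u'\le e^{-L_0}$. Both extensions follow because $G_s$ lies between a positive constant and $1$ on $[e^{-L_0},\infty)$.

The upper bound in (16) follows from $\ell(z)\le\gamma_s|z|^2/2+C(1+|z|)$. For the lower bound, choose $r,v$ with $g_r(v)=\gamma_s$. On the unit ball centered at $tv$ we have $\ell\ge\gamma_st^2/2-C(1+t)$, and this ball has probability at least $e^{-t^2/2-C(1+t)}$. Take $t=\sqrt{2L/\gamma_s}+C'$ with $C'$ large. ∎

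Put $u_s=T^{-1}\rho_s^{-1/\nu}$. For large $T$ we have $\rho_s<1$. Continuity and maximality in (10) then give $u_s\le\max w_s$ and $G_s(u_s)=\rho_s^\alpha$. By (15), $\rho_s^\alpha\le Cu_s^{1/2}$. In summary,
$$G_s(u_s)=\rho_s^\alpha,\qquad Tu_s\rho_s^{1/\nu}=1,\qquad C^{-1}T^{-\nu}\le\rho_s\le CT^{-1/(2\alpha+1/\nu)}.\tag{17}$$

### D. Proof of Theorem 2: upper bound

Fix $s,k$, and omit these indices from $\eta,w,G,\rho,u$. Apply Lemma 3 with $q=2(1+\alpha)$ and $\kappa=\sigma_{\min}(N_\infty)/2$. For a uniformly ergodic chain, the probability that the average of a bounded function deviates from its mean by a fixed amount is exponentially small in $T$ [20]. Applying this to the chain of consecutive triples and using (17), we get
$$\mathbb P(\mathcal A^c)\le CT^{-(1+\alpha)/2}\le C\rho^{1+\alpha}.$$

Let $h_*(x)=(Tw(x))^{-1/(2\beta+p)}$, $\varepsilon(x)=h_*(x)^\beta$, and $\mathcal D=\{x:h_*(x)\le1/\log T\}$. By (15) and (17),
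$$\mathbb P_s(X\notin\mathcal D)=G\big((\log T)^{2\beta+p}/T\big)\le C(\log T)^{\beta+p/2}\rho^{\alpha+1/(2\nu)}\le C\rho^{1+\alpha},$$
because $1/(2\nu)>1$ and $\rho$ is polynomially small. It remains to bound the risk on $\mathcal A$ over $\mathcal D$.

*1) Pointwise error:* Fix $x\in\mathcal D$. Since $\varphi_s(x)\ge w(x)\ge1/T$, we have $|x|^2\le C\log T$. On $\mathcal A$,
$$|\log\hat w(x)-\log w(x)|\le CT^{-1/4}(1+|x|^2)=o(1).$$
The selected bandwidth is thus one of at most four nonrandom powers of $2$ in $[h_*/4,2h_*]$. Fix such an $h$. Because $|\nabla\log\varphi_r(x')|\le C(1+|x'|)$, each $\varphi_r$ varies by a bounded factor over the window.

Let $\Gamma=\mathbb E_s[v_{x,h}v_{x,h}^\top]$ and $g=\mathbb E_s[v_{x,h}\delta_k]$, and let $\hat\Gamma,\hat g$ be their reweighted versions. Then $\Gamma\succeq C^{-1}h^p\varphi_s(x)I$. The rescaled Taylor coefficients of $\eta$ at $x$ form a vector $a$ with
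$$|a|\le C,\qquad v(0)^\top a=\eta(x),\qquad|g-\Gamma a|\le Ch^{\beta+p}\varphi_s(x).$$
Put $\Xi=(\|\hat\Gamma-\Gamma\|+|\hat g-g|)/(h^p\varphi_s(x))$. If $\Xi$ is below a small constant, then $\hat\Gamma$ is invertible and $|\hat\Gamma^{-1}\hat g-a|\le C(h^\beta+\Xi)$. In all cases, the estimate with bandwidth $h$ therefore satisfies
$$\min\{1,|\hat\eta(x)-\eta(x)|\}\le C(h^\beta+\Xi).$$
Applying (12) to each entry and using $\varphi_s\ge w$,
$$\|\Xi\,\mathbb I_{\mathcal A}\|_q\le C\,\frac{\sqrt{h^p\varphi(x)/T}+1/T}{h^p\varphi_s(x)}\le C\big\{(Th^pw(x))^{-1/2}+(Th^pw(x))^{-1}\big\}\le C\varepsilon(x).$$
A wrong sign requires $|\hat\eta-\eta|\ge|\eta|$, and $|\eta|\le1$. Markov's inequality and a union bound over the bandwidths give, when $\eta(x)\neq0$,
$$|\eta(x)|\,\mathbb P\big(\hat f(x)\ne f^\star(x),\mathcal A\big)\le C|\eta(x)|\min\{1,(\varepsilon(x)/|\eta(x)|)^q\}.\tag{18}$$

*2) Integration:* On $\{w\ge u\}$ we have $\varepsilon\le\rho$. Split this set according to $0<|\eta|\le\rho$ or $2^{j-1}\rho<|\eta|\le2^j\rho$; $j\ge1$. By the margin condition, the $\varphi_s$-integral of (18) over it is at most
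$$C\rho^{1+\alpha}\sum_{j\ge0}2^{j(1+\alpha-q)}\le C\rho^{1+\alpha}.$$
On $\{w<u\}$, bound (18) by $C\varepsilon(x)$ and split according to $2^{-j-1}u\le w<2^{-j}u$. By (15), the integral is at most
$$C\sum_{j\ge0}2^{j\nu}\rho\,G(2^{-j}u)\le C\rho^{1+\alpha}\sum_{j\ge0}2^{j(\nu-1/2)}\le C\rho^{1+\alpha}.$$
Summing over $s$ and $k$ proves the upper bound. ∎

### E. Proof of Theorem 2: lower bound

The following lemma shows that the whole trajectory carries no more local information than the effective density $w_s$ indicates.

**Lemma 5:** Consider two label laws with $|\eta_r|,|\eta'_r|\le1/2$ for all $r$. Suppose they differ only in state $s$ and only on a set $A$ with $\varphi(A)\le1/16$, and that $|\eta_s-\eta'_s|\le\epsilon$. Put $\zeta=\sup_A\varphi_s/\varphi$. The Kullback–Leibler divergence between the two data distributions is at most $CT\varphi(A)\zeta^2\epsilon^2$.

*Proof:* Reveal $Z_t$ whenever $X_t\notin A$. This can only increase the divergence. Let $\mathcal G$ be generated by the predictors and the revealed states, whose joint law is the same under both hypotheses. Split $\{t:X_t\in A\}$ into maximal runs of consecutive times. By the Markov property, given $\mathcal G$, the label blocks on the runs and the labels outside them are mutually independent. The labels outside the runs have the same conditional law under both hypotheses.

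On a run $\mathcal R$ of length $l$, the conditional probability of a sign vector $\xi$ is
$$Q(\xi)=\mathbb E\Big[\prod_{t\in\mathcal R}\frac{1+\xi_t\eta_{Z_t}(X_t)}2\ \Big|\ \mathcal G\Big]\ge4^{-l},$$
and similarly for $Q'$. The conditional law of the states is the same in both expressions. Telescoping the products and using (14),
$$|Q(\xi)-Q'(\xi)|\le\epsilon\sum_{t\in\mathcal R}\mathbb P(Z_t=s\mid\mathcal G)\le l\epsilon\zeta/p_-^2.$$
The divergence on the run is at most $\sum_\xi(Q-Q')^2/Q'\le8^l(l\epsilon\zeta/p_-^2)^2$. The expected number of runs of length $l$ is at most $T\varphi(A)^l$. The total divergence is therefore at most
$$Tp_-^{-4}\epsilon^2\zeta^2\sum_{l\ge1}l^2(8\varphi(A))^l\le CT\varphi(A)\zeta^2\epsilon^2.\qquad∎$$

Fix $s$ and omit it from $w,G,\rho,u$. Set $\eta_r=0$ for $r\ne s$, and put $h=\rho^{1/\beta}$. We build a hypercube of functions $\eta_s$ and apply Assouad's argument.

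*1) Cells:* Let $A_j$, with centers $x_j$, be the cubes of a grid of side $h$ that meet $\{w\le u,\ |x|\le\log T\}$. By (17), $h\log T\to0$, so $w$ and every $\varphi_r$ vary by a factor at most $2$ on each cube. In particular the cubes lie in $\{w\le2u\}$. Also, $\mathbb P_s(|X|>\log T)$ decays faster than any power of $T$. Hence (15) and (17) give
$$\sum_j\mathbb P_s(X\in A_j)\asymp\rho^\alpha.\tag{19}$$

*2) Baseline:* Put $\psi=\rho\{1+(w/u)^{2/\alpha}\}$ if $\alpha>0$, and $\psi=\rho$ if $\alpha=0$. Define
$$\eta^0(x)=\big\{\psi(x)^{-1}+(1+|x|^2)^{m+1}\big\}^{-1}.$$
Then $0<\eta^0\le(1+|x|^2)^{-m-1}$ everywhere, and $\eta^0\asymp\rho$ on the cubes.

Consider positive smooth functions $g$ with $|\partial^ig|\le C_i(1+|x|)^{|i|}g$ for every multi-index $i$. They include positive constants, Gaussian densities, and $1+|x|^2$. The class is closed under sums, products, and real powers, and multiplying by a positive number does not change the $C_i$. Thus $\eta^0$ belongs to the class, with constants independent of $T$. Its derivatives up to order $m+1$ are therefore uniformly bounded. So are those of $z\mapsto\rho^{-1}\eta^0(x_j+hz)$ on $[-\frac12,\frac12]^p$.

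We claim that
$$\mathbb P_s(\eta^0(X)\le t)\le Ct^\alpha\qquad\text{for all }t>0.\tag{20}$$
This is trivial for $\alpha=0$. Otherwise, $\eta^0\le t$ implies $(1+|X|^2)^{m+1}\ge1/(2t)$ or $\psi\le2t$. The first event has probability at most $Ct^\alpha$ by Markov's inequality. The second is empty if $2t<\rho$. If $2t\ge\rho$, the left inequality in (15) bounds its probability by
$$G\big(u(2t/\rho)^{\alpha/2}\big)\le C(2t/\rho)^\alpha G(u)\le Ct^\alpha.$$

*3) Perturbations:* Fix a radial function $\chi:\mathbb R^p\to[-1,1]$ equal to $-1$ for $|z|\le1/6$ and to $1$ for $|z|\ge1/3$. Choose it smooth and nonzero off the sphere $|z|=1/4$, and equal near that sphere to
$$\mathrm{Sign}(|z|-\tfrac14)\,\big||z|-\tfrac14\big|^{\min(\beta,1)}.$$
It has a finite Hölder norm of order $\beta$. Since $\alpha\min(\beta,1)\le1$, the set $\{z\in[-\frac12,\frac12]^p:|\chi(z)|\le t\}$ has volume at most $Ct^\alpha$.

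For a binary vector $\sigma$ and a constant $\tau\in(0,1/2]$, put
$$\eta^\sigma(x)=\tau\eta^0(x)\Big[1+\sum_j\sigma_j\Big\{\chi\Big(\frac{x-x_j}h\Big)-1\Big\}\Big].$$
Then $|\eta^\sigma|\le1/2$. Each perturbation has the form $\tau h^\beta F_j((x-x_j)/h)$, where $F_j$ is supported in $|z|\le1/3$ and has a uniformly bounded Hölder norm. The supports are disjoint, so $\eta^\sigma$ has Hölder norm at most $C\tau$. This is at most $D$ for small $\tau$.

For the margin condition, use (20) outside the perturbed cubes. Inside them, use (19) and the volume bound for $\chi$. This gives
$$\mathbb P_s(|\eta^\sigma|\le t)\le C(t/\tau)^\alpha+C\rho^\alpha\{t/(\tau\rho)\}^\alpha\le C\tau^{-\alpha}t^\alpha.$$
All these label laws thus belong to $\mathcal F$ once $C_0\ge C\tau^{-\alpha}$.

*4) Testing:* Let $\sigma,\sigma'$ differ only in coordinate $j$. In Lemma 5 take $A=A_j$ and $\epsilon=C\tau\rho$. Here $\varphi(A_j)\le Ch^p\to0$ and $\varphi(A_j)\zeta^2\le Ch^pu$. By (17), the divergence is at most
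$$C\tau^2Tuh^p\rho^2=C\tau^2Tu\rho^{1/\nu}=C\tau^2.$$
Fix $\tau$ so small that Pinsker's inequality bounds the total variation distance by $1/2$.

On the ball $|x-x_j|\le h/6$, the two regression functions are $\tau\eta^0$ and $-\tau\eta^0$. For each such $x$ and each $k$, the two error probabilities of any classifier sum to at least $1/2$. Averaging (6) over $\sigma$ and using (19),
$$R_T\ge\frac{K\pi_s}4\sum_j\int_{|x-x_j|\le h/6}\tau\eta^0\varphi_s\ge C^{-1}K\rho^{1+\alpha}.$$
Since $s$ was arbitrary, (11) follows. ∎

### F. Proof of Corollary 1

If $\alpha=0$, then $u_s=\max w_s$ and $\rho_s\asymp T^{-\nu}$. Let $\alpha>0$, and put $a=\log(1/\rho_s)$ and $L=\log(1/u_s)$. By (15) and (17), $a\asymp L\asymp\log T$ and
$$L=\log T-a/\nu,\qquad\log G_s(e^{-L})=-\alpha a.\tag{21}$$
Substituting (16) gives $a=\nu_{\gamma_s}\log T+O(\sqrt{\log T})$. Since $\gamma=\max_s\gamma_s$, this proves (i).

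If $S=1$, the chi-squared tail gives $G_1(e^{-L})\asymp L^{p/2-1}e^{-L}$. Then (21) yields (ii).

For (iii), put $m_r=\Omega^{1/2}(\mu_r-\mu_s)$ and $d_s=\max_r|m_r|$. In the notation of Lemma 4,
$$\ell(z)=|z|^2/2+\max_r\langle z,m_r\rangle+O(1).$$
Let $v$ be the direction of a longest $m_r$, and let $t_\pm>0$ solve $t_\pm^2/2+d_st_\pm=L\pm C$. Then
$$\{\langle z,v\rangle\ge t_+\}\subset\{\ell\ge L\}\subset\{|z|\ge t_-\},$$
so $\log G_s(e^{-L})=-L+d_s\sqrt{2L}+O(\log L)$. From (21) we first get $L=\alpha\nu_1\log T+O(\sqrt{\log T})$, and then
$$a=\nu_1\big\{\log T-d_s\sqrt{2\alpha\nu_1\log T}\big\}+O(\log\log T).$$
Maximizing $\rho_s$ over $s$ proves (iii). ∎
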